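# Monotone Metrics as Exact Fisher Information Matrices of *Non-Separable* Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slater found that the Fisher information matrix of the optimal two-copy measurement of Vidal *et al.* equals the Helstrom (Bures) matrix at every invertible two-level state. We ask which monotone metrics $G_f$, on which $m$-level systems, are reproduced up to a constant factor by one *state-independent* measurement. If the number of copies may be drawn at random in advance, with finite mean, this is possible precisely when $m=2$ and $f(0)>0$. The largest factor per copy is then exactly $f(0)$. For a *fixed* number $N$ of copies, $f'(0)<\infty$ is also necessary, even on a small open set of states. This excludes the Wigner–Yanase and quasi-Bures metrics. Conversely, for $m=2$ and $f(0)>0$, a fixed $N$ suffices if $f''(0)$ is finite. If $f'''(0)$ is finite too, the optimum $Nf(0)G_f$ is attained for all large even $N$. With finitely many outcomes, only the two-level Bures metric occurs.

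**Contents**

- I. Introduction
- II. Proportionality between Monotone and Fisher Information Matrices
- III. Analyses of the Obstructions for $m$-Level Systems
- IV. Construction of Measurements for Two-Level Systems
- V. Concluding Remarks

## I. Introduction

We study a coincidence reported by Slater [1] in his analysis of the optimal measurements of Vidal *et al.* [2]. For two copies of a two-level system, the *classical* Fisher information matrix of the measurement is identical to the one-copy *quantum* Helstrom matrix $H$, throughout the interior of the Bloch ball. Ordinarily the Helstrom information is reached one direction at a time, by a measurement tuned to the state [3,4]. Here a single measurement reproduces the whole metric.

Now, $H$ is only the smallest of the monotone metrics classified by Petz [5,6]. Slater asked whether the Fisher matrices of the optimal measurements tend to some member of this family. He also asked whether some probability distribution has the "quasi-Bures" metric of universal coding as its Fisher matrix. We pose the inverse problem behind both questions: *which monotone metrics are, up to a constant, exactly the Fisher information of a measurement?*

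The closest earlier work is that of Zhu and Hayashi [7]. They determined all two-copy measurements of a two-level system with Fisher matrix $H$. They also expressed the belief that such "Fisher-symmetric" measurements do not generally exist for mixed states of three or more levels. Li *et al.* [8] obtained proportionality to $H$ at a prescribed pure state. Recent papers give sharp lower bounds, in terms of $H$, for fixed single-copy measurements over all pure states [9,10]. Other monotone metrics have served as loss functions for a fixed measurement [11], but we know of no earlier realization of any of them as its Fisher information.

Let $\mathcal D_m$, $m\ge2$, be the set of invertible $m\times m$ density matrices. A monotone metric is specified by a positive operator monotone function $f$ with $f(1)=1$ and $f(s)=sf(1/s)$. In an eigenbasis of $\rho$, with eigenvalues $\lambda_j$,
$$
G_f(X,X)=\sum_{j,k}\frac{|X_{jk}|^2}{\lambda_k f(\lambda_j/\lambda_k)} .
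$$
The choice $f(s)=(1+s)/2$ gives $H$. Values of $f$ and its derivatives at $0$ mean limits as $s\downarrow0$.

An $N$-copy *oprom* (operator-valued probability measure) may have any measurable outcome space. We write it as $M_\xi\,\nu(d\xi)$, with $M_\xi\ge0$, $\operatorname{Tr}M_\xi=1$ and $\nu$ a finite measure. Its Fisher information matrix, written as a quadratic form, is
$$
I=\int\frac{(dp_\xi)^2}{p_\xi}\,\nu(d\xi),\qquad p_\xi(\rho)=\operatorname{Tr}M_\xi\rho^{\otimes N}. \tag{1}
$$
A *scheme* draws $N$ with probabilities $\pi_N$ independent of $\rho$, applies an $N$-copy oprom, and records $N$ and the outcome. We require $\bar N=\sum N\pi_N<\infty$. The Fisher matrix of the scheme is $I=\sum\pi_NI_N$.

**Theorem 1 (random $N$).** *A scheme with $I=cG_f$ throughout $\mathcal D_m$, for some constant $c>0$, exists if and only if $m=2$ and $f(0)>0$. Every such scheme has $c\le f(0)\bar N$, and there is one with equality.*

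**Theorem 2 (fixed $N$, necessity).** *Suppose an $N$-copy oprom has $I=cG_f$, for a constant $c>0$, on a nonempty open subset of $\mathcal D_m$. Then $m=2$, $f(0)\ge c/N$ and $f'(0)<\infty$. If the oprom has finitely many outcomes, then $G_f=H$.*

**Theorem 3 (fixed $N$, sufficiency).** *Let $m=2$ and $f(0)>0$. Suppose that either*

- *(a) $f''(0)$ is finite and $0<\beta<f(0)$, or*
- *(b) $f'''(0)$ is finite and $\beta=f(0)$.*

*Then for every sufficiently large even $N$ there is an $N$-copy oprom with $I=N\beta G_f$ throughout $\mathcal D_2$.*

For fixed $N$ we leave undecided the functions with $f(0)>0$ and $f'(0)$ finite but $f''(0)$ infinite. The theorems settle all of the following two-level examples.

| Metric | $f(s)$ | Largest $c/\bar N$ | Fixed $N$ | Finitely many outcomes |
|---|---|---|---|---|
| Bures | $\frac{1+s}2$ | $1/2$ | yes | yes |
| Extreme metrics of [12], $0<t<1$ | $(1-t)\frac{1+s}2+t\frac{2s}{1+s}$ | $(1-t)/2$ | yes | no |
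| Quasi-Bures | $e^{-1}s^{s/(s-1)}$ | $1/e$ | no | no |
| Wigner–Yanase | $(1+\sqrt s)^2/4$ | $1/4$ | no | no |
| Kubo–Mori | $(s-1)/\log s$ | no scheme | no | no |
| Yuen–Lax | $2s/(1+s)$ | no scheme | no | no |

Sec. II gives the bound on $c$. Sec. III establishes the remaining necessary conditions, and Sec. IV constructs the measurements.

## II. Proportionality between Monotone and Fisher Information Matrices

### A. Two-level systems

Write $\rho=\frac12(1+x\cdot\boldsymbol\sigma)$, and put
$$
r=|x|,\qquad u=1-r^2,\qquad s=\frac{1-r}{1+r}.
$$
Let $E=|dx|^2$ be the identity matrix, and write $du^2$ for $(du)^2=4xx^T$. Then
$$
H=E+\frac{du^2}{4u},\qquad H^{-1}=E-xx^T,\qquad \Omega:=E-uH=r^2E-\tfrac14du^2. \tag{2}
$$
The radial eigenvalue of $G_f$ is $1/u$ for every $f$. Both tangential eigenvalues equal $a(r)=1/((1+r)f(s))$.

Hansen [12, Corollary 2.3] showed that $1/f(s)$ is the average of
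$$
\frac{1+\lambda}2\Big(\frac1{s+\lambda}+\frac1{1+s\lambda}\Big)
$$
over a probability measure on $0\le\lambda\le1$. Substituting $t=(1-\lambda)^2/(1+\lambda)^2$, we obtain a probability measure $\mu$ on $[0,1]$ with
$$
a(r)=\int\frac{\mu(dt)}{1-tr^2},\qquad G_f=\int\frac{(1-t)H+tE}{1-tr^2}\,\mu(dt). \tag{3}
$$
The Bures metric corresponds to the point mass at $t=0$. Letting $r\to1$ gives
$$
\int\frac{\mu(dt)}{1-t}=\frac1{2f(0)}. \tag{4}
$$
If $f(0)>0$ and $f^{(k)}(0)$ is finite, then $a$ has $k$ bounded derivatives with respect to $r^2$ near $r=1$. Differentiating (3) and using monotone convergence, we get
$$
\int(1-t)^{-k-1}\mu(dt)<\infty. \tag{5}
$$

### B. The bound $c\le f(0)\bar N$

We use the right logarithmic derivative argument of Yuen and Lax [13]. At $x=(0,0,r)$,
$$
(\partial_1+i\partial_2)\rho=\rho\Lambda,\qquad \Lambda=\frac2{1+r}|0\rangle\langle1| .
$$
Let $\Lambda_N$ be the sum of $\Lambda$ over the $N$ copies. The Cauchy–Schwarz inequality gives
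$$
|(\partial_1+i\partial_2)p_\xi|^2\le p_\xi\operatorname{Tr}\big(M_\xi\Lambda_N^\dagger\rho^{\otimes N}\Lambda_N\big).
$$
Divide by $p_\xi$, integrate, and use $\operatorname{Tr}\rho\Lambda=0$. This yields $I_{11}+I_{22}\le2N/(1+r)$.

A two-level scheme with $I=cG_f$ therefore has $c\,a(r)\le\bar N/(1+r)$, that is, $c\le\bar Nf(s)$. Letting $s\to0$,
$$
c\le f(0)\bar N. \tag{6}
$$
In particular, $f(0)>0$ is necessary.

### C. Local proportionality is global for fixed $N$

Let $\rho\in\mathcal D_m$, and let $\rho'$ be any complex matrix. For every $\xi$,
$$
p_\xi(\rho)\ge\lambda_{\min}(\rho)^N,\qquad |p_\xi(\rho')-p_\xi(\rho)|\le\|\rho'^{\otimes N}-\rho^{\otimes N}\|.
$$
So the integrand in (1) is holomorphic and uniformly bounded on a complex neighborhood of $\rho$ that does not depend on $\xi$. Hence $I$ is real-analytic on $\mathcal D_m$.

The metric $G_f$ is real-analytic too, by the holomorphic functional calculus, since $1/f$ is holomorphic off $(-\infty,0]$. As $\mathcal D_m$ is connected, the hypothesis of Theorem 2 implies $I=cG_f$ on all of $\mathcal D_m$.

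## III. Analyses of the Obstructions for $m$-Level Systems

### A. Information about a vanishing eigenvalue

Fix an $N$-copy oprom. Let $Z$ be the set of outcomes for which $p_\xi$ vanishes at *every* singular state. Its probability $Q=\int_Zp_\xi\,d\nu$ is a polynomial in $\rho$.

Take a state $\rho_0$ and a rank-one projector $\Pi$ with $\rho_0\Pi=0$, and put $\rho_\delta=(1-\delta)\rho_0+\delta\Pi$. Suppressing $\xi$, we have
$$
p(\rho_\delta)=\sum_{k=0}^Nb_k\,\delta^k(1-\delta)^{N-k},\qquad 0\le b_k\le\binom Nk,\qquad\int b_k\,d\nu=\binom Nk . \tag{7}
$$
A dot denotes differentiation with respect to $\delta$ along this path. Since $b_0=0$ on $Z$,
$$
0\le\dot Q(0)=\int_Zb_1\,d\nu\le N. \tag{8}
$$
Call the pair $(\rho_0,\Pi)$ *generic* if $\rho_0$ has rank $m-1$ and $b_0>0$ for almost every $\xi\notin Z$. Write $R(\delta)=\int\dot p^2/p\,d\nu$ for the Fisher information about $\delta$.

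**Lemma 1.** *If $\rho_0$ has rank $m-1$, then almost every unitary conjugate of $(\rho_0,\Pi)$ is generic. For a generic pair,*
$$
\lim_{\delta\to0}\delta(1-\delta)R(\delta)=\dot Q(0).
$$

*Proof.* If $p_\xi$ vanishes at a state, it vanishes at every state with equal or smaller support. So for $\xi\notin Z$, the real-analytic function $U\mapsto p_\xi(U\rho_0U^\dagger)$ on the unitary group is not identically zero. Its zero set has Haar measure zero, and Fubini's theorem gives the first assertion.

By (7), $\delta(1-\delta)\dot p/p$ is a weighted average of the numbers $k-N\delta$. It is bounded by $N$ in absolute value, and it tends to the least $k$ with $b_k>0$. Thus $\delta(1-\delta)\dot p^2/p$ is uniformly bounded. It tends to $0$ if $b_0>0$, and to $b_1$ if $b_0=0$. Dominated convergence finishes the proof. ∎

When $\rho_0$ has rank $m-1$, every monotone metric assigns the information $1/(\delta(1-\delta))$ to $\delta$, because the states $\rho_\delta$ commute.

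### B. $m\ge3$

Suppose a scheme has $I=cG_f$. Helstrom's bound [3] gives $\delta(1-\delta)R_N(\delta)\le N$. Since $\bar N<\infty$, Lemma 1 and dominated convergence yield
$$
c=\sum_N\pi_N\dot Q_N(0) \tag{9}
$$
for every pair that is generic for all $N$ at once.

Such pairs are dense among all pairs with $\rho_0\Pi=0$. By (8), the series in (9) converges uniformly, so its sum is continuous in $(\rho_0,\Pi)$. Therefore (9) holds for all pairs.

Take $\rho_0$ pure. Then $\rho_\delta$ has rank at most $2<m$, so every $Q_N$ vanishes along the whole path, and $c=0$. Together with (6), this proves the necessary conditions in Theorem 1.

### C. $m=2$, fixed $N$

Let an $N$-copy oprom have $I=cG_f$ with $c>0$. We show that $f'(0)<\infty$.

Here $\rho_0=|\psi\rangle\langle\psi|$ has a unit Bloch vector $n$, and $\rho_\delta$ has $r=1-2\delta$. The $b_k$ are nonnegative functions of $n$, with first and second derivatives bounded uniformly in $\xi$. Let $\nabla$ be the gradient on the unit sphere. We evaluate everything at one generic $n$, and $C$ denotes constants independent of $\xi$ and $\delta$.

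#### 1. Radial information

Lemma 1 gives $Q=c\delta+O(\delta^2)$. By the Cauchy–Schwarz inequality, the outcomes in $Z$ contribute at least
$$
\dot Q^2/Q=c/\delta+O(1)
$$
to $R(\delta)=c/(\delta(1-\delta))$. The contribution of all other outcomes therefore stays *bounded*. Since $\dot p(0)=b_1-Nb_0$, Fatou's lemma gives
$$
\int_{Z^c}\frac{b_1^2}{b_0}\,d\nu<\infty. \tag{10}
$$

Let $\chi$ be the normalized sum of the $N$ product vectors with one factor $\psi^\perp$ and all other factors $\psi$. Then
$$
b_0=\langle\psi^{\otimes N}|M_\xi|\psi^{\otimes N}\rangle,\qquad|\nabla b_0|^2=N|\langle\psi^{\otimes N}|M_\xi|\chi\rangle|^2,\qquad\langle\chi|M_\xi|\chi\rangle\le b_1.
$$
So $y=\nabla b_0/b_0$ satisfies $|y|^2\le Nb_1/b_0$. By (10),
$$
\int_{Z^c}b_1|y|^2\,d\nu<\infty,\qquad\int_{Z^c}b_0|y|^4\,d\nu<\infty. \tag{11}
$$

#### 2. Tangential information

Put
$$
T(\delta)=\int\frac{|\nabla p|^2}p\,d\nu=2c\,r^2a(r).
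$$
A nonnegative function $h$ on the sphere satisfies $|\nabla h|^2\le2\|\nabla^2h\|_\infty h$, by Taylor's formula along great circles. Hence the integrand is at most $C$, and at most $C\delta$ on $Z$. It follows that
$$
T(0^+)=\int_{Z^c}b_0|y|^2\,d\nu .
$$

To bound $T(\delta)$ from below, keep only the outcomes outside $Z$ with $\delta|y|^2\le1$. For these, use
$$
\frac{|\nabla p|^2}p\ge2y\cdot\nabla p-|y|^2p=\sum_k\delta^k(1-\delta)^{N-k}\big(2y\cdot\nabla b_k-|y|^2b_k\big).
$$

- The term $k=0$ is $(1-\delta)^Nb_0|y|^2$. It integrates to $T(0^+)-O(\delta)$, because the omitted outcomes contribute at most $\delta\int_{Z^c} b_0|y|^4d\nu$.
- The term $k=1$ integrates to $O(\delta)$, by (11) and $|\nabla b_1|\le C\sqrt{b_1}$.
- Each term with $k\ge2$ is at most $C\delta^2(1+|y|^2)\le2C\delta$ in absolute value.

Thus $T(\delta)\ge T(0^+)-C\delta$. This gives $a(r)\ge a(1)-C(1-r)$, and so $f(s)\le f(0)+Cs$ for small $s$. Operator monotone functions on $(0,\infty)$ are concave, so $f'(0)<\infty$.

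### D. Finitely many outcomes

Let $V=x_1\partial_2-x_2\partial_1$ generate rotations about the third axis. Evaluating $I=cG_f$ on $V$ gives
$$
c\,(x_1^2+x_2^2)\,a(r)=\sum_\xi\nu(\{\xi\})\frac{(Vp_\xi)^2}{p_\xi}. \tag{12}
$$
Restriction to the first axis shows that $a$ is a rational function of $r^2$. So (12) is an identity of rational functions on $\mathbb C^3$.

By (3), $a$ stays bounded as $r^2\to-\infty$. If it is not constant, it therefore has a finite pole $r^2=\zeta$. The polynomial $\phi=x_1^2+x_2^2+x_3^2-\zeta$ is irreducible, and $V\phi=0$. Writing $p_\xi=\phi^k\tilde p$ with $\phi\nmid\tilde p$, we find
$$
(Vp_\xi)^2/p_\xi=\phi^k(V\tilde p)^2/\tilde p .
$$
The right side of (12) then has no pole along $\phi=0$, while the left side has one. Hence $a\equiv1$ and $G_f=H$. Theorem 2 is proved.

## IV. Construction of Measurements for Two-Level Systems

### A. Two basic measurements

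Fix a finite set of unit vectors $n$, closed under $n\mapsto-n$. Choose it with weights $g_n>0$ that reproduce the uniform average over the sphere for all polynomials of degree at most eight. A Gauss product rule will do.

#### 1. $N=2$

Let $\mathsf V$ be the oprom consisting of the singlet projector and the operators $3g_n|n\rangle\langle n|^{\otimes2}$, as in [2]. Its probabilities are
$$
q_0=\frac u4,\qquad q_n=\frac34g_n(1+n\cdot x)^2 .
$$
Its Fisher matrix is $xx^T/u+3\sum g_nnn^T=H$, which is the coincidence found in [1]. Note also that $x=2\sum q_nn$.

Repeating $\mathsf V$ gives $I=\frac N2H$ on any even number $N$ of copies. Any Fisher matrix can be scaled down by discarding the data with a fixed probability. So Theorems 1 and 3 hold for the Bures metric, and we exclude it from now on.

Call a polynomial in $x$ *admissible* if it is a monomial in the $q$'s (possibly $1$) times a polynomial that is strictly positive on the closed ball.

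#### 2. $N=1$

The projective measurement $\mathsf S_n$ along $n$ has Fisher matrix
$$
S_n=\frac{nn^T}{1-(n\cdot x)^2}.
$$

**Lemma 2.** *There are admissible polynomials $\omega_n$ with $\sum\omega_nS_n=E$ and $\sum\omega_n=2+u$.*

*Proof.* For $j=4,6$, let $P_j$ be the Legendre polynomial and put
$$
\Theta_j=r^jP_j(1/r),\qquad v_j(z,r)=\frac{\Theta_j-r^jP_j(z/r)}{1-z^2}.
$$
These are polynomials in $r^2$ and $z^2$. Both are strictly positive for $|z|\le r\le1$:

- for $0<r<1$, because $P_j(1/r)>1\ge P_j(z/r)$;
- for $r=1$, because $P_j<1$ on $(-1,1)$ and $P_j'(1)>0$;
- for $r=0$, because the leading coefficient of $P_j$ is positive.

The entries of $nn^T$ are orthogonal to spherical harmonics of degrees four and six. Hence
$$
\sum_ng_n\big(1-(n\cdot x)^2\big)\,v_j(n\cdot x,r)\,nn^T=\tfrac13\Theta_jE .
$$

The polynomials $\Theta_4$ and $\Theta_6$ are coprime. Indeed, a common nonzero root of $P_4$ and $P_6$ would be a root of $P_5$, by the three-term recurrence, and consecutive Legendre polynomials have no common root. So $e_4\Theta_4+e_6\Theta_6=1$ for some polynomials $e_j$ in $r^2$.

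Let a polynomial $h$ in $r^2$ approximate $1/(\Theta_4+\Theta_6)$ uniformly on $[0,1]$, and set
$$
h_j=h+e_j\big(1-h(\Theta_4+\Theta_6)\big).
$$
Then $h_4\Theta_4+h_6\Theta_6=1$, and both $h_j$ are positive on $[0,1]$ if the approximation is close enough. Define
$$
\omega_n=3g_n\big(1-(n\cdot x)^2\big)^2\sum_{j=4,6}h_j\,v_j(n\cdot x,r).
$$
The squared factor is a positive multiple of $q_nq_{-n}$, so $\omega_n$ is admissible. By construction $\sum\omega_nS_n=E$.

Finally, take the Gill–Massar trace [14] of this identity. Since $\operatorname{Tr}H^{-1}S_n=1$, we get $\sum\omega_n=\operatorname{Tr}H^{-1}=2+u$. ∎

### B. Two-stage measurements with exact Fisher matrices

We shall use the outcomes of $\mathsf V$ to choose a second measurement. Two-stage procedures are standard in asymptotic estimation [4,14], but we need the probabilities of the choices to be exact. The next lemma provides this. It is a "Bernoulli factory" in the style of [15,16].

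**Lemma 3.** *Let $w_1,\dots,w_l$ be admissible, with $\sum w_j<1$ on the closed ball. For some $K$ there are functions $\hat w_j\ge0$ of the outcomes of $K$ runs of $\mathsf V$, with expectations $w_j$ at every state and with $\max\sum_j\hat w_j<1$.*

*Proof.* Let $\Delta$ be the simplex of all probability vectors $y$ on the outcomes of $\mathsf V$, and put $X(y)=2\sum y_nn$. Let $\Psi$ be a positive multiple of $|y-q(X(y))|^2$ with $\Psi\le1$ on $\Delta$. Its zero set in $\Delta$ is exactly the image of the closed ball, because $y_0=q_0(X)\ge0$ forces $|X|\le1$.

Write $w_j=q^{\alpha_j}F_j$, with $\alpha_j$ a multi-index and $F_j>0$ on the closed ball. For an integer $d$, put
$$
\tilde F_j(y)=(1-\Psi)^dF_j(X(y))+\frac{1-(1-\Psi)^d}{2l}.
$$
This agrees with $F_j$ on the image of the ball. We claim that for large $d$,
$$
\tilde F_j>0\quad\text{and}\quad\sum_jy^{\alpha_j}\tilde F_j<1\qquad\text{on all of }\Delta. \tag{13}
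$$
These conditions are convex in the $\tilde F_j$. They hold everywhere for the constants $1/(2l)$. They hold for the functions $F_j\circ X$ on a neighborhood of $\{\Psi=0\}$. So (13) holds on that neighborhood for every $d$. Outside it, $(1-\Psi)^d\to0$ uniformly, which proves the claim.

Let $k=(k_i)$ be the outcome counts in $K$ runs. For a polynomial $F$ in $y$, obtain $\hat F$ by replacing each monomial $y^\alpha$ with
$$
\frac{\prod_i(k_i)_{\alpha_i}}{(K)_{|\alpha|}},
$$
where the parentheses denote falling factorials. Then $\hat F$ is unbiased for $F$, and $\hat F=F(k/K)+O(1/K)$ uniformly in $k$.

Let $\hat w_j$ be this estimator for $y^{\alpha_j}\tilde F_j$. It vanishes unless $k\ge\alpha_j$. In that case it is a positive multiple of the estimator of $\tilde F_j$ formed from the counts $k-\alpha_j$. By (13), both required inequalities hold for large $K$. ∎

**Proposition 4.** *Let $A,B$ be polynomials in $u$, positive on $[0,1]$. Let $J$ be the Fisher matrix of a six-copy oprom, and let $C$ be zero or admissible. Suppose that*
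$$
D=1-2A-(2+u)B-7C \tag{14}
$$
*is admissible. Then, for all large even $N$, the matrix $N(AH+BE+CJ)$ is the Fisher matrix of an $N$-copy oprom.*

*Proof.* The polynomials $B\omega_n$, $7C$ and $D$ sum to $1-2A<1$. Apply Lemma 3 to them, omitting $7C$ if it is zero. Run $\mathsf V$ on $K$ pairs, leaving $L=N-2K$ copies. For large $N$ the numbers $(N/L)\hat w_j$ still sum to less than one. Use them as the probabilities of the first three kinds of action below, and otherwise take the fourth.

| Action on the $L$ remaining copies | Overall probability | Fisher matrix |
|---|---|---|
| Apply $\mathsf S_n$ to each copy | $\frac NLB\omega_n$ | $LS_n$ |
| Repeat the six-copy oprom $\lfloor L/6\rfloor$ times and scale down | $\frac NL\,7C$ | $\frac L7J$ |
| Discard them | $\frac NLD$ | $0$ |
| Apply $\mathsf V$ to each pair | $1-\frac NL(1-2A)$ | $\frac L2H$ |

Record the first-stage outcomes, the action, and its outcome. Given the first-stage outcomes, the choice of action does not depend on $\rho$. The chain rule for Fisher information gives
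$$
I=KH+NBE+NCJ+(NA-K)H .\qquad∎
$$

### C. Random $N$: completion of Theorem 1

Let $f(0)>0$, and put $\alpha_k=\int t^k\mu(dt)$. As the metric is not the Bures metric, all $\alpha_k$ are positive. They are nonincreasing, and (4) gives $\sum_{k\ge0}\alpha_k=1/(2f(0))$ and $\alpha_1<1$. Expanding (3),
$$
G_f=\sum_{k\ge0}T_k,\qquad T_k=r^{2k}\big[(\alpha_k-\alpha_{k+1})H+\alpha_{k+1}E\big].
$$
We share $T_0$ among the other terms. For $k\ge1$ set
$$
\theta_k=\frac{\alpha_k}{\sum_{j\ge1}\alpha_j},\qquad\gamma_k=2(\alpha_k+\theta_k),\qquad U_k=\frac{T_k+\theta_kT_0}{\gamma_k}.
$$
Then $\sum\gamma_kU_k=G_f$ and $\sum\gamma_k=1/f(0)$.

Each $U_k$ has the form $AH+BE$ with $A,B>0$ on $[0,1]$. With $C=0$, formula (14) becomes
$$
\gamma_kD=u\Big[2\alpha_k(1+r^2+\dots+r^{2k-2})-\alpha_{k+1}r^{2k}-\theta_k\alpha_1\Big].
$$
The bracket is positive, since $\alpha_{k+1}\le\alpha_k$ and $\theta_k\alpha_1<\alpha_k$. As $u=4q_0$, the polynomial $D$ is admissible.

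Proposition 4 now supplies $N_1<N_2<\cdots$ and oproms with Fisher matrices $N_kU_k$. Draw $N_k$ with probability $c\gamma_k/N_k$, where $c$ is the normalizing constant. The resulting scheme has
$$
I=cG_f,\qquad\bar N=c/f(0).
$$
Theorem 1 is proved. This scheme never measures more than two copies jointly.

### D. $N=6$: a continuous oprom with a prescribed pole

For fixed $N$ we must produce the poles in (3) directly. By Sec. III D, this takes infinitely many outcomes.

Let $\mathcal P$ be the space of matrices $A(u)H+B(u)E$ with polynomial $A$ and $B$. By (2), it contains $\Omega$ and all polynomial multiples of $du^2/u$.

**Lemma 5.** *There is a constant $\kappa>0$ with the following property. For each $\epsilon>0$ and $\sigma=\pm1$ there is a six-copy oprom, depending measurably on $\epsilon$, with Fisher matrix*
$$
J_{\epsilon,\sigma}=\sigma\kappa\frac{\epsilon^3}{(1+\epsilon)^4}\,\frac{\Omega}{u+\epsilon}+P_{\epsilon,\sigma},\qquad P_{\epsilon,\sigma}\in\mathcal P. \tag{15}
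$$
*The degrees and coefficients of the polynomials in $P_{\epsilon,\sigma}$ are bounded independently of $\epsilon$.*

*Proof.* We first assemble unnormalized families of outcomes, described by their polynomials $p$. The *information* of a family is the integral of $(dp)^2/p$, and its *total* is the integral of $p$. The sign $\equiv$ means equality modulo $\mathcal P$. Put $W=u+\epsilon$ and $\eta=\epsilon/4$.

*Step 1: a circle of outcomes.* Let $Y$ be affine in $x$, with $0\le Y\le\epsilon/2$ on the ball. Define
$$
p_\theta=|W+e^{i\theta}Y|^2=u^2+2u(\epsilon+Y\cos\theta)+\epsilon(\epsilon+2Y\cos\theta)+Y^2 .
$$
An affine function that is nonnegative on the ball is the expectation of a positive one-copy operator. Also, $u$ is the expectation of four times the singlet projector. So $p_\theta$ is the expectation of a positive four-copy operator.

We have the identities
$$
\frac{(dp_\theta)^2}{p_\theta}=4\big(du^2+2\cos\theta\,du\,dY+dY^2\big)-\frac{4\sin^2\theta}{p_\theta}(W\,dY-Y\,du)^2,
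$$
$$
\frac{\sin\theta}{p_\theta}=\sum_{j\ge1}\frac{(-Y)^{j-1}}{W^{j+1}}\sin j\theta .
$$
Give $\theta\in[0,\pi]$ the weight $k(\theta)\,d\theta/\pi$, where $k\ge0$ and $k(\theta)\sin\theta=\sum k_j\sin j\theta$. In every use below, the first term of the first identity contributes an element of $\mathcal P$. The second contributes
$$
-2\,(W\,dY-Y\,du)^2\sum_{j\ge1}k_j\frac{(-Y)^{j-1}}{W^{j+1}}. \tag{16}
$$

*Step 2: radial poles of either sign.* For $j=1,2,3$ we construct families with information $\equiv\pm\epsilon^jdu^2/W^j$, up to positive numerical factors.

For $j=1$, the single outcomes $\epsilon W$ and $uW$ have information
$$
\frac\epsilon W\,du^2\qquad\text{and}\qquad\Big(4+\frac\epsilon u-\frac\epsilon W\Big)du^2 .
$$

For $j=2$, take $Y=\eta$. The weight $k=1$ gives $-2\eta^2du^2/W^2$. For the opposite sign, take $k_1=\frac12$, $k_{2i+1}=9^{-i}$ for $i\ge1$, and even coefficients zero. This weight is positive, because
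$$
k\ge\tfrac12-\sum_{i\ge1}(2i+1)9^{-i}=\tfrac3{32}.
$$
Formula (16) gives
$$
\Big(\frac{\eta^2}{W^2}-\frac{2\eta^2}{W^2-\eta^2/9}\Big)du^2 .
$$
The additional outcome $\frac92(W^2-\eta^2/9)$, which has positive coefficients as a polynomial in $u$, cancels the second term modulo $\mathcal P$.

For $j=3$, take $Y=\eta$ and $k=1\pm\cos\theta$. This gives $(-2\eta^2/W^2\pm\eta^3/W^3)\,du^2$, and the case $j=2$ removes the first term.

The totals of all these families are polynomials in $u$ of degree at most two. Both the totals and the omitted elements of $\mathcal P$ have bounded degree and coefficients $O((1+\epsilon)^2)$.

*Step 3: the tangential pole.* Take the six functions $Y=\eta(1\pm x_i)$, each with $k=1+\sigma\cos\theta$. Summing over them,
$$
\sum Y=6\eta,\qquad\sum Y^2=\eta^2(8-2u),\qquad\sum Y^3=\eta^3(12-6u),
$$
$$
\sum dY^2=2\eta^2E,\qquad\sum Y\,dY^2=2\eta^3E .
$$
By (16), their information is
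$$
\equiv\frac{2\sigma\eta^3}WE-\frac{\eta^2(16+4\epsilon+2\sigma\eta)}{W^2}du^2+\frac{\sigma\eta^3(12+6\epsilon)}{W^3}du^2 .
$$
From (2) we have $(1+\epsilon)E=\Omega+WE+\frac14du^2$. So the information is
$$
\equiv\frac{\sigma\epsilon^3}{32(1+\epsilon)}\frac\Omega W+\sum_{j=1}^3c_j\frac{\epsilon^jdu^2}{W^j},\qquad c_j=O(1+\epsilon).
$$
Cancel the sum by adding positive multiples of the families of Step 2. The total and the $\mathcal P$-part now have coefficients $O((1+\epsilon)^3)$.

Multiply every outcome by $32\kappa(1+\epsilon)^{-3}$. The information then has the form (15). If $\kappa$ is small enough, the total is $\tau_0+\tau_1u+\tau_2u^2$ with all $|\tau_i|\le1/192$, for every $\epsilon$.

*Step 4: normalization.* Add the six outcomes
$$
\frac{(4-u)^3}{384},\quad\frac{u(8-u)^2}{384},\quad\frac{(8-u)^2}{192},\quad\frac12-\tau_0,\quad\Big(\frac1{24}-\tau_1\Big)u,\quad\Big(\frac1{192}-\tau_2\Big)u^2 .
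$$
They sum to $1-\tau_0-\tau_1u-\tau_2u^2$. Each has information in $\mathcal P$, with bounded degree and coefficients. Each is the expectation of a positive operator on at most six copies, since $4-u$ is the expectation of four times the triplet projector.

Extend all operators to six copies by tensoring with identities, and average them over permutations. Their sum is permutation-invariant and has expectation one in every $\rho^{\otimes6}$. These tensor powers span the permutation-invariant operators, so the sum is the identity. ∎

### E. Fixed $N$: proof of Theorem 3

Put $\ell=0$ in case (a) and $\ell=1$ in case (b). For $0<t<1$ let $\epsilon=(1-t)/t$. By (4), $\mu$ has no mass at $t=1$. So (3) reads
$$
G_f=H+\gamma\,\Omega=(1-u\gamma)H+\gamma E,\qquad\gamma(u)=\int_{(0,1)}\frac{\mu(dt)}{u+\epsilon}.
$$
On $[0,1]$ we have $\gamma\ge\alpha_1>0$ and $1-u\gamma\ge1-\alpha_1>0$. The combination of these coefficients that enters (14) is
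$$
\Gamma(u)=2(1-u\gamma)+(2+u)\gamma=\int\frac{2+tu}{1-tr^2}\,\mu(dt).
$$
It satisfies
$$
\Gamma(0)=\frac1{f(0)},\qquad\Gamma(0)-\Gamma(u)=u\int\frac{t(1+t)\,\mu(dt)}{(1-t)(1-tr^2)}\ge\alpha_1u. \tag{17}
$$

We now subtract the non-polynomial part of $\beta G_f$, at an arbitrarily small cost in copies. For an integer $k\ge1$, define a polynomial and a measure on $(0,1)$ by
$$
\Phi_k(u)=u^\ell(1-u/4)^k,\qquad\mu_k(dt)=\frac{\beta(1+\epsilon)^4}{\kappa\,\epsilon^{3+\ell}(1+\epsilon/4)^k}\,\mu(dt).
$$
The mass $\delta_k$ of $\mu_k$ is positive, and it is finite by (5). It tends to zero as $k\to\infty$, by dominated convergence.

Draw $t$ from $\mu_k/\delta_k$, record it, and apply the oprom of Lemma 5 with $\sigma=(-1)^\ell$. This is a single six-copy oprom. Call its Fisher matrix $J$, and put $C=\delta_k\Phi_k$, which is admissible. By (15),
$$
CJ\equiv\beta\,\Omega\int_{(0,1)}\frac{\Phi_k(u)}{\Phi_k(-\epsilon)}\,\frac{\mu(dt)}{u+\epsilon}.
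$$
The quotient $\big(1-\Phi_k(u)/\Phi_k(-\epsilon)\big)/(u+\epsilon)$ is a polynomial in $u$ of degree at most $k$. Its integral over $t$ is therefore a polynomial too. Hence
$$
\beta G_f=AH+BE+CJ
$$
*exactly*, with polynomials $A(u)$ and $B(u)$.

The coefficients of $H$ and $E$ in (15) are bounded on $0\le u\le1$, uniformly in $\epsilon$. So, with implied constants independent of $k$ and $u$,
$$
A=\beta(1-u\gamma)+O(\delta_ku^\ell),\qquad B=\beta\gamma+O(\delta_ku^\ell),\qquad D=1-\beta\,\Gamma(u)+O(\delta_ku^\ell).
$$
Take $k$ large. Then $A$ and $B$ are positive on $[0,1]$.

- In case (a), (17) gives $D\ge1-\beta/f(0)-O(\delta_k)>0$.
- In case (b), it gives $D(0)=0$ and $D\ge(\beta\alpha_1-O(\delta_k))u$. So $D$ is $u$ times a polynomial positive on $[0,1]$.

In both cases $D$ is admissible, and Proposition 4 proves Theorem 3. ∎

## V. Concluding Remarks

The coincidence observed in [1] is unique among oproms with finitely many outcomes: no other monotone metric, and no other number of levels, admits one. With a random number of copies of finite mean, it extends to exactly the two-level metrics with $f(0)>0$. These are the metrics that Petz and Sudár [6] showed to extend radially to the pure states.

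Hansen [12] uses $f(0)$ to normalize his metric adjusted skew information. Theorem 1 gives this constant an operational meaning for two-level systems. It is the largest multiple of $G_f$ per copy that a state-independent scheme can produce. Since $f(0)G_f\le H/2$, the new measurements do not estimate better than $\mathsf V$. Their distinguishing property is that the prescribed metric is reproduced exactly.

Two questions raised in [1] can now be answered.

1. After scaling down, Theorem 1 supplies a probability distribution whose Fisher matrix is the quasi-Bures matrix. By Theorem 2, no such distribution comes from an oprom on a fixed number of copies.
2. The quadrinomial distribution $(x_1^2,x_2^2,x_3^2,u)$ comes from no oprom, for any $N$. Its first probability vanishes at the fully mixed state, which forces the corresponding operator to be zero. Its Fisher matrix $4H$ is nevertheless attained on eight copies, and (6) shows that fewer will not do.

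The exact criterion for fixed $N$, between finiteness of $f'(0)$ and of $f''(0)$, remains open. We have also made no attempt to find the smallest $N$ in Theorem 3.
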